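# When to Forget Your Data: Limits of Model-Based Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of model-based policy optimization (MBPO) assumes that each learned model has error at most $\epsilon_m$ on the distribution that generated its data. We determine how close to optimal a policy can be made from this assumption alone. Consider a finite MDP with $S$ states, $A$ actions and effective horizon $H\ge 2\log_2 S$. A learner runs for $N$ epochs and sees its data only through models, each accurate on average over the last $W$ epochs. For total variation error, and for $N$ at least $SA$ times a polylogarithm, the minimax suboptimality is

$$\min\left\{H,\ H^2\epsilon_m\left(1+\frac{SA}{n}+\min\left\{\sqrt{\frac{SA}{\log n}},\frac{S}{\log n}\right\}\right)\right\},\qquad n=\frac NW+\log_2N,$$

up to factors polylogarithmic in $SA/\epsilon_m$. We prove the corresponding result for log loss. With MBPO's accumulating replay buffer and small $\epsilon_m$, polynomially many epochs amplify model error by about $SA$, and a dimension-free guarantee requires a number of epochs doubly exponential in $S$.

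## 1 Introduction

Model-based reinforcement learning is often analyzed as a reduction to supervised learning. A model is assumed to predict well on the data collected so far, and its error is converted into a statement about returns. The analysis of MBPO (Janner et al., 2019) is an influential example. It bounds the difference between true and model returns by $O(H^2(\epsilon_m+\epsilon_\pi))$, where $\epsilon_\pi$ is the distance from the data-collecting policy. The bound does not depend on the size of the MDP.

Collecting data with the new policy resets $\epsilon_\pi$ to zero. It is therefore natural to ask whether a better analysis, or a better update rule, could iterate such a bound until the policy is within $O(H^2\epsilon_m)$ of optimal. Janner et al. do not claim this, and their paper contains two versions of the question. Their theorems measure error under the most recent policy, whereas their algorithms fit the model to all data ever collected.

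In this paper, we answer both versions, and every sliding window between them, for finite MDPs and learners that see their data only through the models. Our main contribution is a pair of bounds that match up to logarithms in all parameters, provided that $H\ge2\log_2 S$ and the number of epochs exceeds $SA$ by a polylogarithmic factor. For total variation error, $A\le S$ and $\epsilon_m\le 1/(HSA)$, they give the following values for the factor multiplying $H^2\epsilon_m$.

| Model is accurate on | Best factor with polynomially many epochs | Epochs needed for factor $O(\sqrt{SA})$ | Epochs needed for factor $O(1)$ |
|---|---|---|---|
| the latest policy | $\tilde\Theta(\sqrt{SA})$ | polynomial, up to logarithms in the factor | $\exp(\Omega(S))$ |
| the whole buffer | $\tilde\Theta(SA)$ | $\exp(\Omega(\sqrt{SA}))$ | $\exp(\exp(\Omega(S)))$ |

We also examine the two devices that MBPO uses to improve on its basic bound. Branching rollouts from real states leaves our lower bound intact up to a factor of $H$. Linear growth of model error with policy shift improves the minimax guarantee only when planning in the very first model already attains that guarantee, up to logarithms.

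## 2 Related work

Return bounds in the style of MBPO have been developed for trust regions (Luo et al., 2019), bidirectional rollouts (Lai et al., 2020) and on-policy corrections (Fröhlich et al., 2022). Lobel and Parr (2024) give the exactly tight simulation lemma for one model with uniformly bounded error. We instead optimize over all ways of collecting and combining a sequence of models.

The closest reduction is that of Ross and Bagnell (2012). Their data aggregation method has suboptimality of order $H^2$ times the prediction error times a mismatch coefficient, which is at most $SA$ if state-action pairs can be sampled uniformly. They also show that their analysis of the one-batch method is tight. Dann et al. (2026) obtain coverage-dependent guarantees with active data selection. Our lower bound applies to every adaptive learner in our protocol. Our upper bound needs no exploration distribution and identifies when the factor $SA$ can be beaten.

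For misspecified linear features in dimension $d$, amplification $\sqrt d$ is achievable with few queries, while amplification $K$ can require $\exp(\Omega(d/K^2))$ queries (Du et al., 2020; Lattimore et al., 2020). One term of our rate has this form. Those lower bounds need many more actions than features, whereas our MDPs are tabular and the difficulty comes from averaging the error over the data. Planted instances like ours appear in value-query lower bounds for auctions (Mirrokni et al., 2008). We are not aware of an earlier characterization of the dependence on the buffer.

Our learner uses optimism over a version space (Jiang et al., 2017; Sun et al., 2019). Its analysis borrows the tensor power bound of Welch (1974), as used by Alon (2009), and a split into large and small coordinates similar to that of Badanidiyuru et al. (2012). Lemma B.1 is in the spirit of Hellinger process inequalities (Jacod and Shiryaev, 2003). We add heavy-tailed deployment lengths, which give the optimal dependence on the buffer, and an embedding of model disagreements that loses no factor of $H$.

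## 3 Background

We consider an MDP with $S\ge4$ states, $A\ge2$ actions, a known initial distribution and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. For a pair $z=(s,a)$, the unknown kernel $p(s',r\mid z)$ generates a next state and a reward $r\in\{0,1\}$. Rewards in $[0,1]$ reduce to this case by randomized rounding, which preserves returns and does not increase model error.

Policies are stationary and may be stochastic. The discounted return of $\pi$ under a kernel $q$ is $\eta_q[\pi]$. We write $\eta=\eta_p$ and $\eta^*=\max_\pi\eta[\pi]$. The true distribution of $z_t$ under $\pi$ is $d_t^\pi$.

Let $\mathrm{div}_q(z)$ denote either $D_{TV}(p(\cdot|z)\,\|\,q(\cdot|z))$ or $D_{KL}(p(\cdot|z)\,\|\,q(\cdot|z))$. The first is the error in MBPO's theorems, and the second is the excess log loss of its training objective. We treat both at once using

$$\Phi(x)=H\min\{1,Hx\}\quad\text{(TV)},\qquad \Phi(x)=H\min\{1,\sqrt{Hx}\}\quad\text{(KL)}.$$

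The function $\Phi$ is nondecreasing, and $\Phi(Kx)\le K\Phi(x)$ for $K\ge1$.

Fix $0<\epsilon_m\le1$ and integers $1\le W\le N$. The *window* at epoch $j$ is $I_j=\{\max(1,j-W+1),\dots,j\}$.

> **Algorithm 1: Policy optimization from accurate models (protocol)**
>
> 1. For epochs $j=1,\dots,N$:
>    - The learner deploys a policy $\pi_j$.
>    - A trainer returns a kernel $\hat p_j$ satisfying (1).
> 2. The learner outputs a policy $\pi_{\rm out}$.

The accuracy requirement is

$$\sup_t\ \frac1{|I_j|}\sum_{i\in I_j}E_{z\sim d_t^{\pi_i}}\big[\mathrm{div}_{\hat p_j}(z)\big]\le\epsilon_m.\tag{1}$$

For $W=1$ this is the hypothesis of Janner et al., with actions drawn from the data-collecting policy as in a validation loss. For $W=N$ it is the same hypothesis on their accumulated dataset.

The trainer may depend on $p$ and on the past. The learner knows all parameters except $p$, sees and remembers every model in full, may randomize, and has unlimited computation. We study

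$$G=\inf_{\text{learner}}\ \sup_{\text{MDP, trainer}}E\big[\eta^*-\eta[\pi_{\rm out}]\big].$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and universal. We set $L=\lceil\log_2(SA/\epsilon_m)\rceil$, and tildes hide powers of $L$.

## 4 Limits of improvement with model bias

In this section, we first characterize $G$. We then give the learner access to real states, and finally a guarantee on model generalization.

### 4.1 The optimal amplification of model error

Define the effective number of epochs and the amplification factor by

$$n=\frac NW+\log_2N,\qquad \kappa(n)=1+\frac{SA}n+\min\left\{\sqrt{\frac{SA}{\log_2 (2n)}},\ \frac S{\log_2(2n)}\right\}.$$

**Theorem 4.1.** *If $H\ge2\log_2S$, then $G\ge c\,\Phi(\kappa(n)\,\epsilon_m)$.*

*Proof.* See Appendix A.1. ∎

**Theorem 4.2.** *If $N\ge88\,SAL^3$, then $G\le C\,\Phi(L^4\kappa(n)\,\epsilon_m)$.*

*Proof.* See Appendix A.2. ∎

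The quantity $n$ appears because consecutive windows overlap. All $N$ constraints (1) follow, up to a factor of two, from only $O(n)$ constraints of the same kind. An accumulating buffer thus provides about $\log N$ distinct tests of the model.

The two growing terms of $\kappa$ correspond to two ways of hiding a good policy from these tests. A single good state-action pair gives $SA/n$. Many good pairs, in different parts of the state space, give the last term.

In the hard instances, every returned model predicts at most the true return of every policy. The loss therefore occurs without any model exploitation.

### 4.2 Branching from real states

The practical version of MBPO has one source of information besides its models: it starts model rollouts from real states. We cover every such scheme by revealing the true state dynamics. Rewards still come from the model, as they do in Algorithm 2 of Janner et al.

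**Theorem 4.3.** *Let $H\ge2\log_2S$, and suppose that the learner is also given $p(s'\mid z)$ for all $z$. The minimax suboptimality is still at least $c\,\Phi(\kappa(n)\,\epsilon_m/H)$.*

*Proof.* See Appendix A.1. ∎

For TV error this bound is $cH\min\{1,\kappa(n)\epsilon_m\}$. No choice of branch points or schedule of rollout lengths removes the factor $\kappa(n)$.

### 4.3 Linear model generalization

To justify using a model, Janner et al. approximate its error by a linear function of the policy shift. Suppose that this approximation is a true bound. Let $\mathrm{err}_q(\pi)=\sup_tE_{d_t^\pi}[\mathrm{div}_q]$, and say that $q$ has *slope* $\lambda$ if

$$\mathrm{err}_q(\pi')\le \mathrm{err}_q(\pi)+\lambda\max_sD_{TV}(\pi'(\cdot|s)\,\|\,\pi(\cdot|s))\quad\text{for all }\pi,\pi'.$$

Let $G_\lambda$ be the minimax suboptimality when every returned model must also have slope $\lambda$.

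**Theorem 4.4.** *If $\lambda\ge\epsilon_m$, $H\ge2\log_2S$ and $N\ge88\,SAL^3$, then*

$$c\,\Phi\big(\min\{\kappa(n)\epsilon_m,\ \lambda/\log_2S\}\big)\ \le\ G_\lambda\ \le\ C\,\Phi\big(\min\{L^4\kappa(n)\epsilon_m,\ \lambda\}\big).$$

*The bound $C\Phi(\lambda)$ is attained by planning in the first model.*

*Proof.* See Appendix A.3. ∎

Up to logarithms, an optimal learner can either trust its first model completely or ignore the slope. Taking many small policy steps extracts nothing further from the slope in the worst case.

## 5 Model-based policy optimization with optimal amplification

We now describe the learner behind Theorem 4.2. It has three components: a set of plausible kernels, a schedule that keeps recent data prominent in the window, and a rule for how long to deploy each policy. Let $\delta=H\epsilon_m$ and $U=SAL^2$.

**Plausible kernels.** Appendix B defines a discrepancy $\rho^\pi(q,q')$ between the episodes that two kernels generate under $\pi$. A kernel $q$ is *plausible* if, for every completed epoch $j$,

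$$\frac1{|I_j|}\sum_{i\in I_j}\rho^{\pi_i}(q,\hat p_j)\le\delta.\tag{2}$$

The plausible set is compact, and it contains $p$ by (1) and Lemma B.1(i). The *width* of $\pi$ is $\max_q\eta_q[\pi]-\min_q\eta_q[\pi]$, with $q$ ranging over this set.

**Schedule.** Given an integer $1\le B\le W$, we group epochs into consecutive *slots*, and slots into blocks of $B$. Each slot in block $b=0,1,\dots$ lasts $\min\{2^b,\lfloor W/B\rfloor\}$ epochs. By Lemma B.3, at the end of any slot, each of the latest $B$ slots makes up at least $1/(4B)$ of the window.

We use the first $M$ slots and ignore later epochs. With $M_0=44UL$, the parameters are as follows.

- If $n>44U$, take $B=1$ and $M=\lceil n/4\rceil$.
- Otherwise let $n'=\max\{\lfloor N/W\rfloor,\lfloor\log_2(N/M_0)\rfloor\}$, and take $B=\lceil M_0/n'\rceil$ and $M=Bn'$.

**Deployment length.** A model error concentrated on one state-action pair is exposed by a short deployment. An error spread over many pairs needs a longer one before the individual pairs are constrained, but then many are constrained at once. The learner does not know which case it faces. It therefore draws the number of slots $R\in\{1,\dots,B_0\}$, where $B_0=\min\{B,S\}$, from the distribution

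$$\Pr(R\ge x)=1/x,\qquad x=1,\dots,B_0.\tag{3}$$

This serves all scales at an expected cost of at most $1+\ln S\le L$ slots.

> **Algorithm 2: Optimism with heavy-tailed deployments**
>
> 1. Repeat the following *step* until the $M$ slots are used:
>    - Choose a deterministic $\pi$ maximizing $\max_q\eta_q[\pi]$ over plausible $q$, and record its width.
>    - Draw a fresh $R$ from (3).
>    - Deploy $\pi$ for $R$ slots, or until the slots run out.
> 2. Output a chosen policy with the smallest recorded width.

## 6 Discussion

We have characterized, up to logarithms, what accuracy on the data distribution can guarantee about the final policy. The two accuracy conditions that appear in MBPO are far apart: $N$ epochs of accuracy on the whole buffer give the amplification $\kappa(\log N)$, compared with $\kappa(N)$ for accuracy on the latest policy. This is a worst-case reason to validate a model on recent data separately from the rest of the buffer.

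The tolerance $\epsilon_m$ is fixed in our protocol, as it would be for a model limited by capacity or by a stopping rule. Our lower bounds concern what follows from that tolerance. They do not constrain a learner that estimates a tabular model from raw transitions and rewards. Algorithm 2 is not claimed to be computationally efficient or monotonic, while the lower bounds apply to monotonic learners as well. We leave open the exact logarithmic factors and the tightness of Theorem 4.1 for $N<88\,SAL^3$.

# Appendices

## A Proofs of the minimax bounds

### A.1 Lower bounds

**Proof of Theorem 4.1.**

*The MDP.* Take $m$ complete binary trees, each with $b=2^h$ leaves, and two absorbing states called good and bad. We will ensure that $m(2b-1)+2\le S$, and we pad with unreachable states. In particular $h+1\le\log_2S$, so $\gamma^{h+1}\ge1-(h+1)/H\ge1/2$.

The initial state is a uniformly random root. At an internal node, the first action moves left and all other actions move right. The reward is one in the good state and zero elsewhere.

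Call a leaf-action pair an *arm*, and let $\beta=1/(2H)$. Under the kernel $p_0$, every arm moves to each absorbing state with probability $\beta$ and stays at its leaf with probability $\gamma$.

Let $\theta$ select one arm in each tree, independently and uniformly. The true kernel $p_\theta$ agrees with $p_0$ except at the selected arms, where the good and bad probabilities are $\beta+\alpha$ and $\beta-\alpha$. For a parameter $x>0$, set

$$\alpha=\Phi(x)/(2H^2)\le\beta.$$

At a selected arm, $\mathrm{div}_{p_0}\le x$. Indeed, the TV distance is $\alpha$, and the KL divergence is at most $\chi^2=2\alpha^2/\beta=4H\alpha^2$.

Let $o(\pi)$ be the probability that $\pi$ plays a selected arm at time $h$. It plays one at time $h+u$ with probability $\gamma^uo(\pi)$. Hence

$$\eta[\pi]=\sum_{u\ge0}\gamma^u(\beta+\alpha\, o(\pi))\,\gamma^{h+u+1}H=\frac{\gamma^{h+1}H^2}{1+\gamma}(\beta+\alpha\, o(\pi)).$$

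Some deterministic policy has $o=1$, so

$$\eta^*-\eta[\pi]\ge\tfrac18\Phi(x)(1-o(\pi)).\tag{4}$$

For a set $I$ of epochs, let $o(I)$ be the average of $o(\pi_i)$ over $I$. The model $p_0$ satisfies (1) whenever $x\,o(I_j)\le\epsilon_m$. The trainer returns $p_0$ if it satisfies (1), and $p_\theta$ otherwise.

*Reduction to $4n$ tests.* Fix the learner's random seed, and consider the run in which every model is $p_0$. Its policies, including its output, do not depend on $\theta$. Define the test sets

$$\{1,\dots,\min(2^i,N)\}\quad(0\le i\le\lceil\log_2N\rceil),$$
$$\{(i-1)W+1,\dots,\min((i+1)W,N)\}\quad(1\le i\le\lfloor N/W\rfloor).$$

Every window $I_j$ lies in a test set of at most twice its size. For $j\le W$, use the first family with $i=\lceil\log_2j\rceil$. For $j>W$, use the second with $i=\lfloor j/W\rfloor$. Counting the output policy as one more test, there are at most $n+3\le4n$ tests.

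Let $K\ge2$ and $x\le K\epsilon_m/2$. Suppose that, with probability at least $1/2$ over $\theta$, every test has $o\le1/K$. On this event every window has $o\le2/K$, so by induction the actual run coincides with the run just considered. Its output has $o\le1/2$. Averaging over the seed gives

$$E[1-o(\pi_{\rm out})]\ge1/4.\tag{5}$$

We establish (5) in three ways.

*One tree.* Let $K=SA/(32n)$, and suppose $K\ge2$. Take $m=1$, and let $b$ be the largest power of two with $2b+1\le S$. Then $b\ge S/4$, so each test has $E[o]=1/(bA)\le4/(SA)$. By Markov's inequality and a union bound, some test exceeds $1/K$ with probability at most $16nK/(SA)=1/2$.

*Many trees.* Let $\ell=\ln(8n)$ and $K=\frac17\min\{\sqrt{SA/\ell},S/\ell\}$, and suppose $K\ge2$. Take $m=\lceil2K\ell\rceil\le3K\ell$, and let $b\ge1$ be the smallest power of two with $bA\ge4K$. Then $b\le\max\{1,8K/A\}$, and

$$m(2b-1)+2\le2mb\le\max\{6K\ell,\ 48K^2\ell/A\}\le S.$$

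For each test, $m\,o$ is a sum of $m$ independent variables in $[0,1]$, one per tree, each with mean $1/(bA)\le1/(4K)$. Using $\exp(y)\le1+2y$ on $[0,1]$,

$$\Pr(o>1/K)\le\exp\Big(\frac{m}{2K}-\frac mK\Big)\le\frac1{8n}.$$

A union bound again gives failure probability at most $1/2$.

*One leaf.* Let $K=2$ and $m=b=1$. Since $x\le\epsilon_m$, the trainer always returns $p_0$. Thus $E[o(\pi_{\rm out})]=1/A\le1/2$, and (5) holds directly.

The largest of the three values of $K$ is at least $2$ and at least $c\,\kappa(n)$. Use the corresponding construction with $x=K\epsilon_m/2$. By (4) and (5), some $\theta$ gives expected suboptimality at least $\Phi(x)/32$. ∎

**Proof of Theorem 4.3.** Use the same trees, but make each leaf absorbing. Under $p_0$, every arm pays a Bernoulli$(1/2)$ reward. Under $p_\theta$, the selected arms have mean $1/2+\alpha$, where $\alpha=\Phi(x/H)/(2H)\le1/2$.

At a selected arm the TV distance is $\alpha$ and the KL divergence is at most $4\alpha^2$, so again $\mathrm{div}_{p_0}\le x$. The state dynamics do not depend on $\theta$, so revealing them does not affect the proof of (5). In place of (4) we have

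$$\eta^*-\eta[\pi]=\gamma^hH\alpha(1-o(\pi))\ge\tfrac14\Phi(x/H)(1-o(\pi)).$$

Taking $x=K\epsilon_m/2$ completes the proof. ∎

### A.2 Upper bound

**Proof of Theorem 4.2.** We use the notation and lemmas of Appendix B.

*The schedule fits.* If $n>44U$, Lemma B.3 with $B=1$ provides at least $n/2-1\ge\lceil n/4\rceil$ slots.

Otherwise, $N\ge2M_0$ gives $n'\ge N/(2W)\ge M_0/W$, so $B\le W$. Since also $B\le M_0$, Lemma B.3 provides at least $n'$ blocks. Moreover, $n'\le n\le M_0$ and $n\le2n'+2+\log_2M_0=O(Ln')$. In this case, therefore,

$$M_0\le M\le2M_0,\qquad B=O(1+L^4SA/n).\tag{6}$$

*From steps to vectors.* From now on, $i$ and $j$ index the steps of Algorithm 2. Let $\pi_j$ be the policy of step $j$ and $R_j$ its drawn length. Among the kernels plausible at the start of that step, let $q_j$ maximize $|\eta_q[\pi_j]-\eta[\pi_j]|$. Put

$$e_j=e_{q_j},\qquad v_j=v(\pi_j,e_j),\qquad\Delta=\min_j\|v_j\|_2^2,$$

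where $v(\cdot,\cdot)$ is the embedding of Lemma B.2. The vector $v_j$ is determined before $R_j$ is drawn.

Because $p$ is plausible and $\pi_j$ is optimistic, $\eta^*-\eta[\pi_j]$ is at most the recorded width of $\pi_j$. This width is at most $2|\eta_{q_j}[\pi_j]-\eta[\pi_j]|$. Lemmas B.1(iv) and B.2(i) give

$$\eta^*-\eta[\pi_{\rm out}]\le14\,\Phi\big((\Delta+\delta)/H\big).\tag{7}$$

It remains to bound $\Delta$, which we may assume is positive.

Both $p$ and $q_j$ satisfy (2) on every window completed before step $j$. By Lemma B.1(ii) and (iii), the average of $f^\pi(e_j)$ over the epochs of such a window is at most $16\delta$. By Lemma B.3, the sum of $f^\pi(e_j)$ over any run of at most $B$ consecutive earlier slots, with one term per slot, is then at most $64B\delta$.

Set $\zeta=512\delta$. Lemma B.2(iii) yields

$$R_i\langle v_i,v_j\rangle\le B\zeta/4\quad(i<j),\qquad\qquad\sum_{i<j}\langle v_i,v_j\rangle\le M\zeta/4\quad\text{for each } j.\tag{8}$$

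The first inequality uses the run formed by step $i$. The second splits the earlier slots into at most $M/B$ runs.

*Case 1: $n>44U$.* Here $B=1$, there are $M\ge11U$ steps, and all pairwise inner products are at most $\zeta/4$. Let

$$k=\min\{U,\lfloor\ln M/\ln(11U)\rfloor\}\ge1.$$

The unit vectors $(v_j/\|v_j\|_2)^{\otimes k}$ lie in a space of dimension $Q=\binom{U+k-1}k$, and $2Q\le(11U/k)^k\le M$. Their Gram matrix has trace $M$ and rank at most $Q$, so its squared Frobenius norm is at least $M^2/Q$. Thus

$$M^2/Q\le M+M^2(\zeta/(4\Delta))^{2k},$$

which implies $\Delta\le\frac\zeta4(2Q)^{1/(2k)}\le\frac\zeta4\sqrt{11U/k}$.

For a second bound, label $v_j$ by the set of positions of its $k$ largest nonzero entries, or by its whole support if that is smaller. There are at most $U^k<M$ labels, so two vectors $v_i,v_j$ have the same label. By Lemma B.2(i) and (ii),

$$\zeta/4\ge\langle v_i,v_j\rangle\ge\tfrac12\min\{1,k/S\}\,\|v_j\|_2^2.$$

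Hence $\Delta\le\frac\zeta2\max\{1,S/k\}$.

Either $k=U$ or $k\ge c\log_2(2n)/L$. In both cases the two bounds give $\Delta=O(L^{3/2}\kappa(n)\delta)$.

*Case 2: $n\le44U$.* Call an entry $v_j(u)$ *heavy* if $v_j(u)^2\ge B\zeta/B_0$, and *light* otherwise. Call step $j$ *peaked* if the squares of its heavy entries sum to at least $2B\zeta$. We first show that few steps are peaked.

Say that step $i$ *claims* coordinate $u$ if $R_iv_i(u)^2\ge B\zeta$. No later $v_j$ can be nonzero at a claimed coordinate. Otherwise Lemma B.2(ii) would give $R_i\langle v_i,v_j\rangle\ge B\zeta/2$, contradicting (8). There are therefore at most $U$ claims in total.

At a peaked step $j$, before $R_j$ is drawn, select at most $2B_0$ heavy entries whose squares sum to at least $2B\zeta$. Let $X_j\in[0,2B_0]$ count the selected entries that are claimed. By (3), a heavy entry is claimed with conditional probability

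$$\frac1{\lceil B\zeta/v_j(u)^2\rceil}\ge\min\Big\{1,\frac{v_j(u)^2}{2B\zeta}\Big\}.$$

Thus $E[X_j\mid\text{past}]\ge1$. Since $\exp(-y)\le1-y/2$ on $[0,1]$,

$$E\big[\exp(-X_j/(2B_0))\mid\text{past}\big]\le\exp(-1/(4B_0)).$$

The product over peaked steps of $\exp\big((1-2X_j)/(4B_0)\big)$ is therefore a supermartingale. Using $\sum X_j\le U$ and $U/B_0\ge L^2$, Markov's inequality gives

$$\Pr(\text{at least }6U\text{ steps are peaked})\le\exp(-U/B_0)\le\epsilon_m.$$

Also, $E\exp(R/B_0)\le\exp(2L/B_0)$. The probability that $7U$ independent lengths sum to more than $M\ge44UL$ is thus at most $\exp(-30UL/B_0)\le\epsilon_m$. With probability at least $1-2\epsilon_m$, there is consequently a set $J$ of $U$ steps that are not peaked.

On this event, suppose that $\Delta>4B\zeta$. For $j\in J$, the light part of $v_j$ has squared norm at least $\Delta/2$. It has at most $S$ entries, so

$$\Delta\le2SB\zeta/B_0=2\zeta\max\{S,B\}.$$

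This forces $B<S$. Hence $\Delta\le2S\zeta$ and $B_0=B$, and light entries are smaller than $\sqrt\zeta$.

Scale the light part of $v_j$ down to a vector $y_j$ with $\|y_j\|_2^2=\Delta/2$. Then $0\le y_j\le v_j$ and $\|y_j\|_1\ge\Delta/(2\sqrt\zeta)$. By Cauchy–Schwarz in $\mathbb R^U$ and the second part of (8),

$$\frac{U\Delta^2}{4\zeta}\le\frac1U\Big\|\sum_{j\in J}y_j\Big\|_1^2\le\Big\|\sum_{j\in J}y_j\Big\|_2^2\le\frac{U\Delta}2+\frac{UM\zeta}2.$$

Since $\Delta>4\zeta$, this gives $\Delta\le2\zeta\sqrt M$. We have shown that, with probability at least $1-2\epsilon_m$,

$$\Delta\le\zeta\max\big\{4B,\ 2\min\{S,\sqrt M\}\big\}=O(L^4\kappa(n)\delta).$$

The last equality uses (6) and $\log_2(2n)=O(L)$.

In both cases we substitute into (7). The failure event in Case 2 adds at most $2H\epsilon_m\le2\Phi(\epsilon_m)$ to the expected suboptimality. ∎

### A.3 Linear generalization

**Proof of Theorem 4.4.** In the construction for Theorem 4.1, $\mathrm{err}_{p_0}(\pi)$ equals $o(\pi)$ times a constant that is at most $x$. Coupling the first $h+1$ actions gives

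$$|o(\pi)-o(\pi')|\le(h+1)\max_sD_{TV}(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)).$$

Thus $p_0$ has slope $x\log_2S$, while $p_\theta$ has slope zero. The lower bound follows from (4) and (5) with $x=\min\{K\epsilon_m/2,\ \lambda/\log_2S\}$.

For the upper bound, the first window contains only the first policy. Hence $\mathrm{err}_{\hat p_1}(\pi)\le\epsilon_m+\lambda\le2\lambda$ for every $\pi$. The stopped episodes of Appendix B under $p$ and $\hat p_1$ then have TV distance at most $\Phi(2\lambda)/H$. This follows from stepwise coupling in the TV case, and from the chain rule and Pinsker's inequality in the KL case.

By (9), all returns under $\hat p_1$ are accurate to within $\Phi(2\lambda)$, so its optimal policy loses at most $2\Phi(2\lambda)$. The other upper bound is Theorem 4.2. ∎

## B Supporting lemmas

Let $\tau\ge1$ be an independent time with $\Pr(\tau>t)=\gamma^t$. A *stopped episode* consists of the transitions $t=0,\dots,\tau-1$. Write $P_q^\pi$ for its law under $q$ and $\pi$. Since $\eta_q[\pi]=H\,E[r_{\tau-1}]$,

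$$|\eta[\pi]-\eta_q[\pi]|\le H\,D_{TV}(P_p^\pi\,\|\,P_q^\pi).\tag{9}$$

Define the substochastic kernel $q\star q'$ entrywise as $\min\{q,q'\}$ in the TV case and $\sqrt{qq'}$ in the KL case. Let $\rho^\pi(q,q')$ be one minus the total mass obtained when $q\star q'$ replaces the kernel in the product formula for $P^\pi_q$. This quantity is symmetric and continuous in the two kernels. Its one-step version, relative to the true kernel, is

$$e_q(z)=1-\sum_{s',r}(p\star q)(s',r\mid z).$$

Given any function $e$ from state-action pairs to $[0,1]$, run $\pi$ under $p$. *Mark* each time $t<\tau$ if an independent uniform variable is below $e(z_t)$. Let $\sigma$ be the first marked time, or $\tau$ if there is none. Define

$$f^\pi(e)=\Pr(\sigma<\tau),\qquad w^{\pi,e}(z)=E\sum_{t<\tau}\mathbf 1\{t\le\sigma,\ z_t=z\}.$$

Then $w^{\pi,e}(z)\le H$ and $f^\pi(e)=\sum_zw^{\pi,e}(z)e(z)$. Using the same uniform variables for different $e$ shows that $f^\pi(e)$ is nondecreasing in $e$ and that $w^{\pi,e}$ is nonincreasing in $e$.

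**Lemma B.1 (Episode discrepancies).** *For all kernels $q,q'$ and policies $\pi$:*

*(i) $\rho^\pi(p,q)\le\sum_t\gamma^tE_{d_t^\pi}[\mathrm{div}_q]$.*

*(ii) $\rho^\pi(p,q)\le2\rho^\pi(p,q')+2\rho^\pi(q,q')$.*

*(iii) $f^\pi(e_q)\le4\rho^\pi(p,q)$.*

*(iv) $|\eta[\pi]-\eta_q[\pi]|\le7\,\Phi(f^\pi(e_q)/H)$.*

*Proof.* Abbreviate $\rho=\rho^\pi(p,q)$, $e=e_q$ and $f=f^\pi(e)$. Along a true episode, let $\Lambda_t$ and $Y_t$ be the products of $q/p$ and of $(p\star q)/p$ over the first $t$ transitions. In the TV case $Y_t\le\min\{1,\Lambda_t\}$, and in the KL case $Y_t=\sqrt{\Lambda_t}$.

Given the past and $z_t$, the mean of $Y_t-Y_{t+1}$ is $Y_te(z_t)$. Telescoping gives

$$\rho=1-EY_\tau=E\sum_{t<\tau}Y_te(z_t).\tag{10}$$

(i) In the TV case, use (10) and $Y_t\le1$. In the KL case, take expectations in $1-\sqrt{\Lambda_\tau}\le-\frac12\ln\Lambda_\tau$.

(ii) In the KL case, $\sqrt{\rho^\pi}$ is the Hellinger distance between episode laws, so the claim follows from the triangle inequality.

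In the TV case, sample an episode under $q'$. Let $Y'$ and $Y''$ be the products of $\min\{1,p/q'\}$ and $\min\{1,q/q'\}$ along it. The total mass under $\min\{p,q\}$ is at least that under $\min\{p,q,q'\}$, which is at least $E[Y'Y'']\ge E[Y'+Y''-1]$. This proves the claim even without the factors of two.

(iii) Let $g=E[Y_\sigma\mathbf 1\{\sigma<\tau\}]$. The mark at time $t$ is conditionally independent of the outcome of that transition. Telescoping up to $\sigma$ and comparing with (10), we obtain

$$1-EY_\sigma=E\sum_{t<\sigma}Y_te(z_t)\le E\sum_{t<\tau}\mathbf 1\{t\le\sigma\}Y_te(z_t)=g\le\rho.$$

The stopped likelihood ratio is a nonnegative supermartingale, so $EY_\sigma^2\le E\Lambda_\sigma\le1$. Therefore

$$E(1-Y_\sigma)^2\le2(1-EY_\sigma)\le2g.$$

Applying $1\le(1-y)^2+2y$ to $y=Y_\sigma$ on the event $\sigma<\tau$ gives $f\le4g\le4\rho$.

(iv) We have

$$D_{TV}(P_p^\pi\,\|\,P_q^\pi)=E(1-\Lambda_\tau)_+\le f+E(1-\Lambda_\sigma)_+.$$

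In the TV case, the last term is at most $1-EY_\sigma\le g\le f$, so the total is at most $2f$.

In the KL case, the last term is at most $2E|1-Y_\sigma|\le2\sqrt{2g}$. Cauchy–Schwarz also gives $g\le f+\sqrt{2gf}\le2f+g/2$, so $g\le4f$. The total is then at most $f+4\sqrt{2f}\le7\sqrt f$. In both cases, (9) completes the proof. ∎

**Lemma B.2 (Embedding of disagreements).** *To each deterministic $\pi$ and each $e$ with values in $[0,1]$, one can assign a nonnegative vector $v(\pi,e)\in\mathbb R^U$ such that:*

*(i) $v(\pi,e)$ has at most $S$ nonzero entries, and $\|v(\pi,e)\|_2^2\ge f^\pi(e)-\delta$.*

*(ii) Wherever two such vectors are both nonzero, their entries are within a factor of two.*

*(iii) $\langle v(\pi,e),v(\pi',e')\rangle\le2f^\pi(e')$.*

*Proof.* Write $w=w^{\pi,e}$. Discard each $z$ for which $w(z)/H$ or $e(z)$ is at most $\epsilon_m/(SA)$. The discarded pairs contribute at most $\delta$ to $\sum_zw(z)e(z)$.

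For each remaining $z$, there are unique $k,l\in\{1,\dots,L\}$ with $w(z)/H\in(2^{-k},2^{1-k}]$ and $e(z)\in(2^{-l},2^{1-l}]$. Put $\sqrt{w(z)e(z)}$ in coordinate $(z,k,l)$, and put zero in all other coordinates. A deterministic policy visits at most $S$ pairs, so (i) and (ii) follow.

For (iii), write $w'=w^{\pi',e'}$ and $\underline e=\min\{e,e'\}$. On a shared coordinate, $w'(z)\le2w(z)$ and $e(z)e'(z)\le2\underline e(z)^2$. The product of the two entries is thus at most $2w(z)\underline e(z)$. By the monotonicity of $w$ and $f$,

$$\sum_zw^{\pi,e}(z)\,\underline e(z)\le\sum_zw^{\pi,\underline e}(z)\,\underline e(z)=f^\pi(\underline e)\le f^\pi(e'),$$

which proves (iii). ∎

**Lemma B.3 (Slot schedule).** *Let $1\le B\le W$. At the end of any slot in the schedule of Section 5, each of the latest $B$ slots (or of all slots so far, if fewer) makes up at least $1/(4B)$ of the window. At least $\max\{\lfloor N/W\rfloor,\lfloor\log_2(N/B)\rfloor\}$ complete blocks fit into $N$ epochs.*

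*Proof.* Let $\ell=\min\{2^b,\lfloor W/B\rfloor\}$ be the current slot length. The latest $B$ slots have lengths between $\ell/2$ and $\ell$. Their total length is at most $W$, so they lie inside the window.

The window has size at most $2B\ell$. If $\ell=2^b$, this bounds the number of elapsed epochs, and otherwise it bounds $W$. The first claim follows.

For the second claim, each block uses at most $W$ epochs, and the first $b$ blocks use at most $B2^b$. ∎
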